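# A Randomized Simplex Algorithm with Linearly Many Pivots in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized pivot rule for the primal simplex algorithm. Started from a feasible basis of any linear program with $d$ variables and $n$ constraints, it makes at most
$$22^d\, n$$
pivot steps in expectation. For every fixed $d\ge 2$ this is optimal up to a constant factor. The rule never backtracks and solves no auxiliary linear program. It uses only the constraints that are tight at the vertices it visits and the directions of improvement there. The gain is in the dependence on $n$: for $n=2^{o(d)}$ the known subexponential bounds remain better.

## 1 Introduction

A linear program asks for the maximum of a linear function $\phi$ on a polyhedron $P\subseteq\mathbb R^d$ given by $n$ inequalities. The primal simplex algorithm starts at a vertex of $P$ and walks along edges on which $\phi$ increases. A *pivot rule* chooses the next edge.

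Call a rule *local* if its choices depend only on its coins, on which constraints are tight at the vertices visited so far, and on which edges at those vertices are improving. A local rule cannot look ahead, for instance by optimizing over a facet before walking on it.

Klee and Minty [10] showed that Dantzig's rule can take exponentially many steps. The first subexponential rules were randomized, and are due to Kalai [7] and to Matoušek, Sharir and Welzl [13]. The main theorem of [7] gives a local algorithm whose expected number of pivots is at most
$$n^{O(\sqrt{d/\log d})}, \tag{1}$$
with separate bounds for $n=2d$ and for small $n-d$. Kalai [8] improved (1) to $2^{O(\sqrt{d\log n})}$. Hansen and Zwick [4] obtained $2^{O(\sqrt{d\log (n/d)})}$ for $n\ge 2d$, and they recently improved the constant in the exponent for cubes [5].

The last two bounds are usually quoted with no upper limit on $n$. As bounds on the length of a primal edge path, however, they can hold only while $\log n=O(d)$, because every rule needs $n-d$ pivots on some program.

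For large $n$ the right order of growth has not been known, as far as we are aware. Even for a rule with unlimited look-ahead, the bound in [7, Theorem 2] is
$$n\binom{d+\log n}{\log n}, \tag{2}$$
which has order $n\log^d n$ for fixed $d$. Problem 5 of [7] asks for a randomized primal rule of complexity $O(n^2)$, or even $O(n^{200})$, in each fixed dimension.

We determine the order of growth in $n$, and attain it with a local rule.

**Theorem 1.** *There is a local randomized pivot rule $\mathcal L$ with the following properties. Consider any linear program with $d$ variables and $n$ constraints, given with a feasible basis.*

1. *$\mathcal L$ finds an optimal basis or an unbounded improving edge after at most $22^d n$ pivots in expectation.*
2. *Each pivot costs $O(d^2n)$ arithmetic operations and random choices.*
3. *If $\mathcal L$ is restarted from its current vertex after every $2\cdot 22^d n$ pivots, then for every integer $t\geq 1$ it makes more than $2t\cdot 22^d n$ pivots with probability at most $2^{-t}$.*

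*Conversely, for $n>d\ge2$ there are such programs on which every primal pivot rule makes at least $n-d$ pivots.*

Thus for fixed $d$ the exponent of $n$ in (1) drops to $1$, and the expected total work is $O(n^2)$. This answers Problem 5 whether complexity is measured in pivots or in operations. The bound is also smaller than the look-ahead bound (2) once $\log_2 n\geq 22d$. Since the rule produces a monotone path, it also gives an affirmative answer to Problem 4 of [7], on the length of the shortest such path.

We do not improve the known bounds when $n=2^{o(d)}$, and in particular not when $n$ is polynomial in $d$. In that range one should use the rules of [4, 7].

Here is the rule in outline. Keep a list of the facets you meet, and let one of them be the *leader*. Climb inside the leader, using the same rule recursively. When the walk meets a facet that becomes the $m$-th entry of the list, make it the leader with probability $1/m$, abandoning the climb in progress. When you reach the top of the leader, step off it and begin a new list.

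Section 2 proves a lemma about this way of choosing a leader. Section 3 gives the algorithm and proves Theorem 1.

The result concerns the simplex algorithm rather than the complexity of linear programming. In fixed dimension, linear programs can be solved in linear time by other methods [2, 14]. A strongly polynomial algorithm for all dimensions was given by OpenAI in 2026; see the account and the improvement in [12]. Those algorithms do not follow a monotone path on $P$.

## 2 Drawing a high facet from a stream

Suppose that we choose one of $M$ facets uniformly at random and climb to its highest point. On average, about half of the $M$ facets then lie entirely below us. This observation drives the algorithms of [7].

In our setting the facets arrive one at a time. Both the next facet and the moment when the stream ends depend on our earlier choices. For example, the stream may end as soon as we choose a low facet. We show that this dependence costs only a constant factor.

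A *lottery* consists of a list, initially empty, and a leader. To *offer* an item is to append it to the list. If it is the $m$-th item, it *wins* with probability $1/m$, and in that case it becomes the leader. The first item always wins. This is reservoir sampling [15].

Consider a random process with a bounded number of steps and finitely many possible outcomes. Each step makes at most one offer, to one of a family of lotteries, and each offered item carries a positive integer *label*. We assume two things.

* The history before a step determines whether an offer is made, which lottery receives it, and the label of the item.
* Conditional on that history, the $m$-th item of a lottery wins with probability $1/m$.

For a lottery $R$ that receives at least one item, write:

* $M_R$ for the final length of its list;
* $\ell_{R,1},\dots,\ell_{R,M_R}$ for the labels on the list;
* $\lambda_R$ for the label of its final leader;
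* $W_R$ for the sum of the positions of all its winning items.

Sums over $R$ range over these lotteries.

**Lemma 2.**

(a) $\mathbb E\sum_R W_R=\mathbb E\sum_R M_R$.

(b) *Suppose there is a constant $A>0$ such that, in every outcome and for every $R$,*
$$\ell_{R,1}\,\ell_{R,2}\cdots\ell_{R,M_R}\ \ge\ (M_R/A)^{M_R}. \tag{3}$$
*Then* $\mathbb E\sum_R M_R\le A\;\mathbb E\sum_R\lambda_R$.

**Proof.** An offer in position $m$ adds $1$ to $\sum_R M_R$. It adds $m$ to $\sum_R W_R$ with conditional probability $1/m$, and adds $0$ otherwise. Summing over the steps gives (a).

For (b), consider a lottery whose list currently has labels $\ell_1,\dots,\ell_m$ and whose current leader has label $\lambda$. Give it the potential
$$m\ln\lambda-\sum_{j=1}^m\ln\ell_j .$$
An empty lottery has potential $0$, and so does a lottery with one item.

Suppose an item with label $\ell$ is offered in position $m+1$. The conditional expectation of the first term of the potential becomes
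$$(m+1)\left(\frac{m}{m+1}\ln\lambda+\frac1{m+1}\ln \ell\right)=m\ln\lambda+\ln\ell .$$
The subtracted sum also grows by $\ln \ell$. Hence the total potential of all lotteries is a martingale starting at $0$.

The number of steps is bounded, so the final total potential has expectation $0$. Using (3), and then $\ln x\le x-1$, we get
$$0\ \le\ \mathbb E\sum_R M_R\ln\frac{A\lambda_R}{M_R}\ \le\ \mathbb E\sum_R\,(A\lambda_R-M_R). \qquad\blacksquare$$

**Remark.** If the labels within each lottery are distinct, then (3) holds with $A=e$. The lemma does not say that the final leader is uniform given the length of the list. That can be false.

## 3 Climbing to the top: the algorithm

We first assume that the program is nondegenerate, so that $P$ is a simple $d$-dimensional polyhedron with a vertex. This assumption is removed at the end of the section.

For a face $F$ put $\operatorname{top}(F)=\sup_F\phi$, which may be $+\infty$. A vertex of $F$ is *optimal in $F$* if no edge of $F$ at that vertex is improving. We use two standard facts.

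* **(P1)** A vertex of a $k$-dimensional face $F$ lies on exactly $k$ facets of $F$ and exactly $k$ edges of $F$. Each of these facets contains all but one of these edges. A pivot in $F$ leaves one facet of $F$ and enters one.
* **(P2)** If $v$ is optimal in $F$, then $\phi(v)=\operatorname{top}(F)$.

Each facet of $F$ is $F\cap H$ for a unique facet $H$ of $P$. We name it by the constraint that defines $H$.

### The rule $\mathcal L$

There is one global current vertex. The algorithm calls $\mathrm{Climb}(P)$. For a $k$-dimensional face $F$ containing the current vertex, $\mathrm{Climb}(F)$ proceeds as follows.

**Step 1.** If the current vertex is optimal in $F$, return.

**Step 2.** Open a new lottery. Offer it, in a fixed order, the $k$ facets of $F$ through the current vertex.

**Step 3.** Call $\mathrm{Climb}(G)$, where $G$ is the leader of the lottery.

**Step 4.** When that call returns, close the lottery. If the current vertex is optimal in $F$, return. Otherwise pivot along the edge of $F$ that leaves $G$, and go to Step 1.

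The calls in progress form a chain, on faces $P=F_d\supset F_{d-1}\supset\dots\supset F_k$. They interact through one further rule.

**Switching.** Suppose that the call on $F_k$ has just pivoted and entered the facet $H$ of $P$. Before it continues, do the following for $i=d,d-1,\dots,k+1$, in this order.

* If $F_i\cap H$ is not yet on the list of the open lottery of the call on $F_i$, offer it to that lottery.
* If it wins, cancel all calls on faces of dimension less than $i$ and stop this loop. The call on $F_i$ then repeats Step 3 with its new leader.

In Step 4 the current vertex is optimal in $G$ but not in $F$. By (P1), the edge of $F$ that leaves $G$ is therefore improving. If this edge is unbounded, the whole algorithm stops and reports it. A call on a $0$-dimensional face returns at once.

Every pivot increases $\phi$. A return is always followed by another return, a pivot, or termination. So at most $d$ lotteries are opened, and $O(d^2)$ offers are made, between consecutive pivots. Thus the run has bounded length and finitely many possible outcomes. By (P2), the algorithm ends with a correct answer. It is clearly local.

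We prove a bound in terms of the facets that the path actually touches.

**Theorem 3.** *On a nondegenerate program, let $T$ be the number of pivots made by $\mathcal L$. Let $N$ be the number of facets of $P$ that contain a visited vertex. Then*
$$\mathbb E\,T\le 22^d\;\mathbb E\,N .$$

For a call $c$, let $K(c)$ be the number of distinct facets offered to its lotteries before it returns, is cancelled, or the algorithm stops. A facet offered to several of its lotteries is counted once. Put
$$Z_k=\sum_{c}K(c),$$
where the sum is over all calls on faces of dimension $k$. There is only one call in dimension $d$, so $Z_d\le N$.

We shall show that $\mathbb E Z_k$ grows by at most a constant factor each time $k$ decreases by one. The next two lemmas hold in every outcome of the coins.

**Lemma 4.** *Let $R$ be a lottery of a call on a face $F$. The calls $c'$ started in Step 3 while $R$ is open satisfy*
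$$\sum_{c'}K(c')\le M_R+W_R .$$

**Proof.** Whenever such a call $c'$ receives an offer, every facet of $F$ through the current vertex is already on the list of $R$. Step 2 ensures this when $R$ is opened. It remains true after each pivot, because the entering facet is presented to the calls in order of decreasing dimension.

Every facet offered to $c'$ passes through the current vertex. Hence its constraint is on the list of $R$. So $K(c')$ is at most the length of that list when $c'$ ends.

Each call $c'$ other than the last is cancelled because some item wins in $R$. If that item has position $j$, then $K(c')\le j$. Different calls are cancelled by different items, so these calls contribute at most $W_R$. The last call contributes at most $M_R$. $\blacksquare$

We now assign labels, which are used only in the analysis. Fix a call $c$. Let $R_1,\dots,R_s$ be its lotteries in order, and let $G_r$ be the final leader of $R_r$. Put
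$$\theta_0=-\infty,\qquad \theta_r=\operatorname{top}(G_r).$$

For $r<s$, the call reached a vertex optimal in $G_r$ and then made an improving pivot. By (P2), all subsequent vertices have value greater than $\theta_r$. Consequently every facet offered to $R_r$ has top greater than $\theta_{r-1}$. In particular,
$$\theta_1<\theta_2<\dots<\theta_s. \tag{4}$$

Let $U_r$ be the set of facets that were offered to one of $R_1,\dots,R_{r-1}$ and have top greater than $\theta_{r-1}$. A facet $G$ offered to $R_r$ is of one of two kinds.

* It is *old* if it belongs to $U_r$. Its label is then
$$\bigl|\{G'\in U_r:\operatorname{top}(G')\le \operatorname{top}(G)\}\bigr| .$$
* Otherwise it has never been offered to $c$ before, and we call it *new*. The $i$-th new facet offered to $R_r$ has label $i$.

In both cases the label is a positive integer. It is determined by the program and by the history before the coin for $G$ is tossed.

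**Lemma 5.** *For every call $c$:*

(a) *each of its lotteries satisfies* (3) *with $A=2e$;*

(b) $\sum_{r=1}^s\lambda_{R_r}\le 2K(c)$;

(c) *the call itself makes at most $K(c)$ pivots in its Step 4.*

**Proof.** (a) Suppose that the final list has $a$ old and $b$ new facets, with $a+b=M$. Sort the old ones by their tops. The $i$-th of them has label at least $i$. The labels of the new ones are $1,\dots,b$. So the product of all labels is at least
$$a!\,b!=\frac{M!}{\binom Ma}\ \ge\ \frac{(M/e)^M}{2^M}.$$

(b) Suppose $G_r$ is old in $R_r$. Then its label counts facets that were offered to $c$ and whose tops lie in the interval $(\theta_{r-1},\theta_r]$. These intervals are disjoint by (4). So the labels of the old final leaders sum to at most $K(c)$.

Suppose $G_r$ is new in $R_r$. Then its label is at most the number of new facets in $R_r$. A facet is new in at most one lottery of $c$. So these labels also sum to at most $K(c)$.

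Neither argument requires the last lottery to have been closed in Step 4. Both therefore apply to cancelled calls as well.

(c) The call makes at most one pivot after each of its $s$ lotteries. By (4), the facets $G_1,\dots,G_s$ are distinct, so $s\le K(c)$. $\blacksquare$

**Proof of Theorem 3.** Fix $k$ with $2\le k\le d$. Regard each coin toss of the whole run as one step. Apply Lemma 2 to the family of all lotteries opened by calls on $k$-dimensional faces. The tosses in other dimensions are simply part of the history.

Every call in dimension $k-1$ is started while exactly one lottery of this family is open. Lemma 4 and Lemma 2(a) give
$$\mathbb E Z_{k-1}\ \le\ \mathbb E\sum_R(M_R+W_R)\ =\ 2\,\mathbb E\sum_R M_R .$$
Lemma 2(b), with Lemma 5(a) and (b), gives
$$\mathbb E\sum_R M_R\ \le\ 2e\;\mathbb E\sum_R\lambda_R\ \le\ 4e\;\mathbb E Z_k .$$
Therefore
$$\mathbb E Z_{k-1}\le 8e\;\mathbb E Z_k. \tag{5}$$

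Every pivot is made in Step 4 of some call, so $T\le Z_1+\dots+Z_d$ by Lemma 5(c). Since $8e<22$, iterating (5) gives
$$\mathbb E\,T\ \le\ \sum_{k=1}^d(8e)^{d-k}\;\mathbb E Z_d\ \le\ 22^d\;\mathbb E\,N. \qquad\blacksquare$$

**Proof of Theorem 1.** For nondegenerate programs, part 1 follows from Theorem 3 because $N\le n$.

*Degeneracy.* We use the standard lexicographic perturbation. Write the constraints as $a_i\cdot x\le b_i$. Number them so that the $d$ constraints of the initial basis come last, and replace $b_i$ by $b_i+\varepsilon^i$ for a sufficiently small $\varepsilon>0$.

For any basis, the slack of a constraint $i$ outside it is a polynomial in $\varepsilon$ in which $\varepsilon^i$ has coefficient $1$. So the perturbed program is nondegenerate. For the initial basis this slack equals its original nonnegative value plus $\varepsilon^i+O(\varepsilon^{n-d+1})$, with $i\le n-d$. So the initial basis remains feasible.

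Every feasible basis of the perturbed program is feasible for the original one. The edge directions at a basis do not depend on $b$, and neither does their being improving or unbounded. Running $\mathcal L$ on the perturbed program is therefore a valid simplex run on the original one, with ties in the ratio test broken lexicographically. The bound counts all pivots, including the degenerate ones.

*Cost of a pivot.* Inverting the basis matrix takes $O(d^3)$ operations, and yields the edge directions and their signs. Each perturbed slack is a polynomial in $\varepsilon$ with at most $d+2$ terms. Computing these polynomials and performing the ratio test takes $O(d^2n)$ operations.

Store each list as a bit vector of length $n$ together with a counter. Opening at most $d$ lotteries and making $O(d^2)$ offers takes $O(dn+d^2)$ operations. Each coin is one uniform choice from $\{1,\dots,m\}$ with $m\le n$. This proves part 2.

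*Restarts.* Part 1 holds from every starting vertex of the perturbed program. By Markov's inequality, a run needs more than $2\cdot22^dn$ pivots with probability at most $1/2$. This remains true conditionally on all earlier runs, which proves part 3.

*The lower bound.* Take variables $x,y,z_1,\dots,z_{d-2}$ and maximize $-y-\sum_j z_j$ subject to the $n$ constraints
$$y\ge 2ix-i^2\quad(0\le i\le n-d+1),\qquad z_j\ge0\quad(1\le j\le d-2).$$
The vertices have $z=0$ and $(x,y)=(i+\tfrac12,\;i^2+i)$ for $0\le i\le n-d$. The bounded edges join them in a path, in this order. The only optimal vertex is the one with $i=0$. Starting from $i=n-d$, every rule makes at least $n-d$ pivots. $\blacksquare$

## 4 Earlier paths toward a linear bound

Larman [11] and Barnette [1] proved that the *undirected* diameter of $P$ is at most $2^{O(d)}n$. Their induction charges each facet a bounded number of times per dimension, and (5) has the same form. Their paths need not be monotone, and they are built from global information about $P$. In dimension three a linear bound on pivots is automatic, since there are only $O(n)$ vertices. The constants for several rules in that case were studied in [6].

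Three ideas come from Kalai [7]: collecting many facets, choosing one at random, and counting the facets left behind. That paper also observes that making the choice in advance can replace backtracking. The number of facets discovered is used as a measure of progress by Gärtner [3] and by Hansen and Zwick [4, 5].

In those algorithms, as in the Kalai–Kleitman argument [9] behind (2), facets are collected by a recursive step in the *same* dimension with a smaller target. In (2) this is what produces a factor $\log n$ per dimension.

Our rule makes no such call. It collects facets while climbing in the current leader, and it abandons that climb when a new leader is drawn. Lemma 2(a) pays for the abandoned climbs. Lemma 2(b) shows that the remaining ones make enough progress, although the stream depends on the leaders chosen.

## 5 Open Problems

1. What is the smallest $C$ for which a local rule makes $O(C^dn)$ pivots in expectation? We have not tried to optimize the value $8e$.
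2. Is there a deterministic local rule that makes $O(n)$ pivots on every linear program of fixed dimension?
3. In fixed dimension, can a monotone path to the optimum be produced with $n\log^{O(1)}n$ arithmetic operations in total? Our bound is $O(n^2)$, because each ratio test scans all constraints.

## 6 Concluding Remarks

1. *Abstract objective functions.* The proof of Theorem 3 uses only (P1) and (P2). It therefore holds for any function on the vertices of a simple polytope such that, in every face, each local maximum is a maximum over that face. This includes acyclic orientations with a unique sink in every face.

2. *No parameters.* The rule $\mathcal L$ has no parameter to tune, and its choices do not depend on $n$. By Theorem 3, facets that the path never touches do not enter the bound on the number of pivots.

3. *Combining rules.* Given $d$ and $n$, one can run whichever of $\mathcal L$ and the earlier algorithms has the smaller guarantee. The resulting algorithm keeps all the bounds of the main theorem of [7], and its expected number of pivots is also at most $22^dn$.
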